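# A Short Convergence Proof for Group and Individual Fairness in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Yue, Nouiehed and Al Kontar on `GIFAIR-FL`, a fair federated learning algorithm, for strongly convex losses. Their fair objective is a maximum of smooth weighted losses, and one communication round acts on it as one subgradient step. This yields their bound, with their constants, under both full and partial device participation. It also repairs the original argument, which treats a nonsmooth objective as smooth. A slight change of the learning rate gives the last iterate an $\mathcal O(E/T)$ rate, where $E$ is the number of local steps per round and $T$ is the total. Two examples show which readings of the original statement are false.

## 1. Introduction

Phones, vehicles and sensors can now train models on the data they collect. In federated learning (FL), such devices take a few stochastic gradient steps on their own data, and a server averages the results. The standard method, `FedAvg` (McMahan et al. 2017), minimizes an average loss and may serve some groups of devices poorly.

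Yue et al. (2023), hereafter YNA, address this with `GIFAIR-FL`, which penalizes the differences between group losses. Their main result (Theorem 1 in the arXiv version) bounds the optimality gap for strongly convex losses, and their Theorem 2 extends it to partial participation. The proof adapts a multi-page analysis of `FedAvg`. Its last step assumes that the penalized objective is smooth, which fails even for two quadratic losses.

**Contribution:** We prove both theorems from two short lemmas and one scalar recursion. The complete proof is Appendix A.1–A.3 and relies only on elementary facts about smooth convex functions. YNA's statement leaves the learning rate and one time index unspecified. We fix them, obtain **the stated inequality with the stated constants**, and show by example that the qualifications are needed. That inequality contains a term that does not vanish as $T$ grows, so we prove the announced convergence rate separately, with **$E$ in place of $E^2$**.

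**Organization:** Sec. 2 gives notation and related work. Sec. 3 states the results and discusses their limits, and Sec. 4 concludes. Proofs are in the Appendix.

## 2. Background

**Notation:** There are $K$ devices with differentiable losses $F_k:\mathbb R^n\to[0,\infty)$ and weights $p_k>0$ that sum to one. They are partitioned into $d\ge2$ groups $\mathcal A_1,\dots,\mathcal A_d$, and device $k$ lies in group $s_k$. Write $F=\sum_kp_kF_k$ and $L_i=|\mathcal A_i|^{-1}\sum_{k\in\mathcal A_i}F_k$. We use $x_+=\max\{x,0\}$ and $\operatorname{sign}(0)=0$.

**Brief background on `GIFAIR-FL`:** The objective is
$$H(\theta)=F(\theta)+\lambda\sum_{i<j}|L_i(\theta)-L_j(\theta)|,\qquad 0\le\lambda<\lambda_{max}=\min_k\frac{p_k|\mathcal A_{s_k}|}{d-1}.$$
Device $k$ receives the weight
$$w_k(\theta)=1+\frac{\lambda}{p_k|\mathcal A_{s_k}|}\sum_{j\ne s_k}\operatorname{sign}\big(L_{s_k}(\theta)-L_j(\theta)\big),$$
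and its local objective is $H_k(\theta)=w_k(\theta)F_k(\theta)$. As in YNA, put $\epsilon=1-\lambda/\lambda_{max}\in(0,1]$. With $m=(2-\epsilon)/\epsilon\ge1$, we have
$$|w_k-1|\le1-\epsilon,\qquad w_k^2\le(2-\epsilon)^2\le m.\tag{1}$$

### 2.1 Literature Overview

**Analyses of `FedAvg`:** Stich (2019) and Li et al. (2020) follow a virtual average of the local models and bound each device's drift from it. YNA use this scheme, and theirs is the only earlier argument for the theorem that we know. Rahimi and Kalogerias (2025) instead analyze each device separately and apply Jensen's inequality at aggregation, for a fixed convex objective. Nedić and Bertsekas (2001) treat a cycle of incremental steps as one subgradient step. Our Lemma 2 combines these last two ideas. We also use the observation of Rakhlin et al. (2012) that a gradient bound limits the distance to the optimum.

**Fair FL:** Maxima of weighted losses appear in Mohri et al. (2019) and Pillutla et al. (2021). The latter analyze a superquantile objective by smoothing it. Erraji et al. (2026) analyze weights held fixed during each round, for a smooth variance penalty.

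**Last iterates:** Shamir and Zhang (2013) bound the last iterate of stochastic subgradient descent with a logarithmic loss. Horizon-dependent learning rates remove that loss (Jain et al. 2019, Zamani and Glineur 2023). Our Theorem 2 uses the linear decay of Zamani and Glineur and the shrinking Moreau envelope found in Grimmer and Shen (2026) and Condat and Richtárik (2026). Example 2 adapts the rare-jump construction of Beretta et al. (2026).

**Features of this proof:** It needs no virtual sequence, no separate drift lemma and no smoothing of $H$. For $E\ge2$, device sampling costs one application of Jensen's inequality. The ingredient we have not seen elsewhere is the lower bound in Lemma 1, which replaces the smoothness of $H$.

## 3. Frozen Weights: a Smooth Model for the Fair Objective

Freeze the weights at a point $y$ and define
$$f_y(\theta)=\sum_kp_kw_k(y)F_k(\theta)=F(\theta)+\lambda\sum_{i<j}\operatorname{sign}\big(L_i(y)-L_j(y)\big)\big(L_i(\theta)-L_j(\theta)\big).$$
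The two expressions agree because each $F_k$ has the same coefficient in both. The coefficients in each $L_i-L_j$ sum to zero, so the second expression gives
$$\sum_kp_kw_k(y)=1,\qquad f_y(y)=H(y),\qquad 2F-H\le f_y\le H.\tag{2}$$

### 3.1 Algorithm

The algorithm starts at a fixed $\bar\theta_0$ and runs $C$ rounds of $E$ steps, with $T=CE$. Round $c$ consists of the steps $I_c=\{cE,\dots,(c+1)E-1\}$. Each device starts the round at $\theta_k^{(cE)}=\bar\theta_c$ and performs
$$\theta_k^{(t+1)}=\theta_k^{(t)}-\eta^{(t)}w_k(\bar\theta_c)\,g_k^{(t)},\qquad t\in I_c.$$
Given the past, the stochastic gradients $g_k^{(t)}$ are independent across devices and have means $\nabla F_k(\theta_k^{(t)})$. The weights are evaluated exactly at $\bar\theta_c$, as YNA's theory requires.

Let $\theta_k^+$ be the final local model of the round. We use the two aggregation rules of YNA's proofs.

- **Full participation:** $\bar\theta_{c+1}=\sum_kp_k\theta_k^+$. Set $\tau=0$.
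- **Partial participation:** $\bar\theta_{c+1}$ is the mean of $\theta_k^+$ over $N=|\mathcal S_c|$ indices drawn from $(p_k)$, independently of each other and of the local updates. Set $\tau=4G^2E^2/N$, with $G$ as in Assumption 3.

### 3.2 Convergence Guarantees

The assumptions are those of YNA. The last two are imposed along the iterates, for all $k$ and $0\le t\le T$.

**Assumption 1.** Every $F_k$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 2.** $\mathbb E\|g_k^{(t)}-\nabla F_k(\theta_k^{(t)})\|^2\le\sigma_k^2$.

**Assumption 3.** $\mathbb E\|g_k^{(t)}\|^2\le G^2$.

By (1) and (2), each $f_y$ is $L$-smooth and $\mu$-strongly convex, and $H=\max_yf_y$. Hence $H$ is $\mu$-strongly convex and has a unique minimizer $\theta^*$. Let $H^*=H(\theta^*)$ and $H_k^*=\inf_\theta H_k(\theta)$. YNA measure heterogeneity by
$$\Gamma=\sum_kp_k(H^*-H_k^*),\qquad \Gamma_{max}=\sum_kp_k|H^*-H_k^*|.$$
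Since $H=\sum_kp_kH_k$, we have $0\le\Gamma\le\Gamma_{max}$. Put $\Delta=\Gamma+2(1-\epsilon)\Gamma_{max}$.

**Lemma 1.** *Under Assumption 1, $f_y(\theta)\ge H^*-\Delta$ for all $y$ and $\theta$. Consequently,*
$$\|\nabla f_y(\theta)\|^2\le2L\big(H(\theta)-H^*+\Delta\big),\tag{3}$$
$$H(y)-H^*\le\frac{L+\mu}{2}\|y-\theta^*\|^2+\frac L\mu\Delta.\tag{4}$$

**Lemma 2.** *Let Assumptions 1 and 3 hold, let the learning rates be deterministic and nonnegative, and put $h_c=\sum_{t\in I_c}\eta^{(t)}$. For every square-integrable $z$ determined by the start of round $c$,*
$$\mathbb E\|\bar\theta_{c+1}-z\|^2\le\mathbb E\|\bar\theta_c-z\|^2-2h_c\,\mathbb E\big[H(\bar\theta_c)-H(z)\big]+mG^2h_c^2.\tag{5}$$

We take the learning rate
$$\eta^{(t)}=\frac{\beta}{t+\gamma},\qquad\beta=\frac2{\epsilon\mu},\qquad\gamma\ge\beta(L+\mu).\tag{6}$$
The condition on $\gamma$ says that $\eta^{(0)}\le1/(L+\mu)$.

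**Theorem 1.** *Under Assumptions 1–3 and (6), for all $E,C\ge1$ and either aggregation rule,*
$$\mathbb E H(\bar\theta_C)-H^*\le\frac L2\,\frac1{\gamma+T}\left\{\frac{4(\xi+\tau)}{\epsilon^2\mu^2}+\rho\,(\gamma+1)\|\bar\theta_0-\theta^*\|^2\right\},\tag{7}$$
*where*
$$\xi=8(E-1)^2G^2+4L\Gamma+\frac{2\Gamma_{max}}{\eta^{(T)}}+4\sum_kp_k^2\sigma_k^2.$$
*Here $\rho=1$ if $\gamma=\beta(L+\mu)$ or $T\ge\gamma\mu/L$, and $\rho=1+\mu/L$ otherwise.*

**Remark 1.** With $\gamma=\beta(L+\mu)$, (7) is the inequality of YNA's Theorems 1 and 2 for every $T$. Their $\xi$ contains $\eta^{(t)}$ with $t$ unspecified, and we read $t=T$. Their appendix writes $\beta=2K/(\epsilon\mu)$ but then uses $\beta^2/(\beta\epsilon\mu-1)\le4/(\epsilon\mu)^2$, which forces the value in (6).

The term $\Gamma_{max}/\eta^{(T)}$ adds the constant $2L\Gamma_{max}/(\epsilon\mu)$ to the right side of (7). So (7) alone does not give the $\mathcal O(E^2/T)$ rate that YNA announce. The next theorem supplies a rate.

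**Theorem 2.** *Let Assumptions 1 and 3 hold, let $C\ge2$, and put $R=(\gamma/\beta)\|\bar\theta_0-\theta^*\|^2+m\beta EG^2$. The following hold for either aggregation rule.*

*(a) With the learning rate (6),*
$$\mathbb E\|\bar\theta_C-\theta^*\|^2\le\frac{\beta R}{\gamma+T},\qquad \mathbb EH(\bar\theta_C)-H^*\le\frac{(8+5\ln C)R}{T}.$$

*(b) Let $J=\lceil C/2\rceil$. For $1\le j\le J$, replace the learning rate in round $C-j$ by $\frac jJ\cdot\frac\beta{\gamma+T}$. Then*
$$\mathbb EH(\bar\theta_C)-H^*\le\frac{8R}{T}.$$

**Remark 2.** The schedule in (b) is nonincreasing and is at most $\beta/(t+\gamma)\le1/(L+\mu)$. It therefore meets YNA's conditions $\eta^{(t)}=\mathcal O(1/t)$ and $\eta^{(t)}\le\mathcal O(1/L)$, and the returned model has error $\mathcal O(E/T)$.

### 3.3 Discussion and Limitations

Two stronger readings of YNA's statement are false. Both examples use $K=d=2$, $p_k=\frac12$, $\lambda=\frac14$, $E=1$, full participation and $F_{1,2}(\theta)=\frac12(\theta\mp1)^2$ on $\mathbb R$. Then
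$$H(\theta)=\tfrac12(\theta^2+|\theta|+1),\qquad L=\mu=1,\qquad\epsilon=\Gamma=\Gamma_{max}=\tfrac12,\qquad\beta=4.$$
In particular, the bound $H(\theta)-H^*\le\frac L2\|\theta-\theta^*\|^2$ used in the original proof fails.

**Example 1 (one cannot take $\rho=1$ for all $\gamma$ and $T$).** Use exact gradients, $T=1$ and $\bar\theta_0=5$, and let $\gamma\to\infty$. The left side of (7) tends to $15$. With $\rho=1$, the right side equals $14.5+16/(\gamma+1)$.

**Example 2 (the logarithm in Theorem 2(a) is necessary).** Take $\gamma=8$ and $\bar\theta_0=0$. For every large $T$, Appendix B gives gradient noise with $\sigma_1^2=4$, $\sigma_2^2=0$ and $G^2=13$ for which
$$\mathbb EH(\bar\theta_C)-H^*=\Omega\Big(\frac{\log T}{T}\Big).$$
Thus schedule (6) admits no $\mathcal O(1/T)$ bound in terms of the problem constants. In particular, (7) is false if $\eta^{(T)}$ in $\xi$ is replaced by $\eta^{(t)}$ for a fixed $t$.

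We do not treat YNA's non-convex or personalized results. In the instance above, $|H'|>\frac12$ wherever $H'$ exists, so a non-convex guarantee needs a stationarity measure other than $\|\nabla H\|$.

## 4. Conclusion

The strongly convex guarantee for `GIFAIR-FL` follows from two facts. Every frozen objective lies between $H^*-\Delta$ and $H$, and every round satisfies the subgradient inequality. The second fact also gives last-iterate rates that are linear in $E$. Extending the analysis to weights estimated from local models, as in YNA's implementation, is left for future work.

## Appendix

## A. Detailed Proof

### A.1 Proof of Lemma 1

Fix $\theta$, write $w_k=w_k(\theta)$, and let $a_k=(3-2w_k)_+$. Since $w_k<2$ and $2-w-w(3-2w)=2(w-1)^2$, we have $2-w_k\ge a_kw_k$. Also, $\sum_kp_ka_k\ge1$ by (2), and $|a_k-1|\le2(1-\epsilon)$ by (1). Using (2), $F_k\ge0$ and $H^*\ge0$,
$$\begin{aligned}f_y(\theta)&\ge2F(\theta)-H(\theta)=\sum_kp_k(2-w_k)F_k(\theta)\ge\sum_kp_ka_kH_k^*\\&\ge H^*-\sum_kp_ka_k(H^*-H_k^*)\ge H^*-\Delta.\end{aligned}$$

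Smoothness gives $\|\nabla f_y\|^2\le2L(f_y-\inf f_y)$, and $f_y\le H$, which proves (3). In particular, $\|\nabla f_y(\theta^*)\|^2\le2L\Delta$. Expanding $H(y)=f_y(y)$ around $\theta^*$ yields
$$H(y)\le H^*+\sqrt{2L\Delta}\,\|y-\theta^*\|+\tfrac L2\|y-\theta^*\|^2.$$
The middle term is at most $\frac L\mu\Delta+\frac\mu2\|y-\theta^*\|^2$, which proves (4). ∎

### A.2 Proof of Lemma 2

Write $y=\bar\theta_c$ and $w_k=w_k(y)$, and let $s,t$ range over $I_c$. Applying convexity twice,
$$\langle\nabla F_k(\theta_k^{(t)}),\theta_k^{(t)}-z\rangle\ge F_k(\theta_k^{(t)})-F_k(z)\ge F_k(y)-F_k(z)-w_k\sum_{s<t}\eta^{(s)}\langle\nabla F_k(y),g_k^{(s)}\rangle.$$
Jensen's inequality gives $\mathbb E\|\nabla F_k(y)\|^2\le\mathbb E\|g_k^{(cE)}\|^2\le G^2$, so $\mathbb E|\langle\nabla F_k(y),g_k^{(s)}\rangle|\le G^2$. Expand the square in one local step, and use unbiasedness and $w_k^2\le m$:
$$\begin{aligned}\mathbb E\|\theta_k^{(t+1)}-z\|^2\le{}&\mathbb E\|\theta_k^{(t)}-z\|^2-2\eta^{(t)}\mathbb E\big[w_k(F_k(y)-F_k(z))\big]\\&+mG^2\eta^{(t)}\Big(\eta^{(t)}+2\sum_{s<t}\eta^{(s)}\Big).\end{aligned}$$
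Sum over $t$. The last terms add up to exactly $mG^2h_c^2$. Now average over $k$ with weights $p_k$. By (2),
$$\sum_kp_kw_k(F_k(y)-F_k(z))=H(y)-f_y(z)\ge H(y)-H(z).$$
Under either aggregation rule, Jensen's inequality gives $\mathbb E\|\bar\theta_{c+1}-z\|^2\le\sum_kp_k\mathbb E\|\theta_k^+-z\|^2$. This proves (5). ∎

### A.3 Convergence (Theorem 1)

Let $D_c=\mathbb E\|\bar\theta_c-\theta^*\|^2$. Note that $m=\beta\mu-1$ and $\mu\eta^{(t)}\le\frac12$. Strong convexity of $f_y$ and of $H$, together with (2), gives
$$\langle\nabla f_y(y),y-\theta^*\rangle\ge H(y)-H^*+\tfrac\mu2\|y-\theta^*\|^2\ge\mu\|y-\theta^*\|^2.\tag{8}$$
Taking $y=\bar\theta_c$ and using Cauchy–Schwarz and Jensen,
$$\mu^2D_c\le\mathbb E\|\nabla f_y(y)\|^2\le\sum_kp_k\mathbb E\|w_k(y)\nabla F_k(y)\|^2\le mG^2.\tag{9}$$

**Part I: One Round.** Lemma 2 with $z=\theta^*$ and the second inequality of (8) give
$$D_{c+1}\le(1-\mu h_c)D_c+mb\,h_c^2\tag{10}$$
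with $b=G^2$. When $E=1$, we claim that (10) also holds with
$$b=\frac{2L\Delta}m+\sum_kp_k^2\sigma_k^2+\frac\tau4.\tag{11}$$
In this case $\bar\theta_{c+1}=y-h_c\hat g$, where $y=\bar\theta_c$ and $\hat g$ has conditional mean $\nabla f_y(y)$. Gradient noise contributes at most $m\sum_kp_k^2\sigma_k^2$ to the variance of $\hat g$. Device sampling, if used, contributes at most $mG^2/N=m\tau/4$. So (3) gives $\mathbb E\|\hat g\|^2\le2L\,\mathbb E[H(y)-H^*]+mb$. By the first inequality of (8),
$$D_{c+1}\le(1-\mu h_c)D_c-2h_c(1-Lh_c)\,\mathbb E[H(y)-H^*]+mb\,h_c^2.$$
Since $Lh_c\le1$, the claim follows.

**Part II: Solving the Recursion.** Put $A=\beta^2Eb$, $n_c=\gamma+cE$ and $u_c=D_c-A/n_c$. Since $\beta E/n_{c+1}\le h_c\le\beta E/n_c$,
$$(1-\mu h_c)\frac A{n_c}+mb\,h_c^2\le\frac A{n_c}\Big(1-\mu h_c+\frac{mh_c}\beta\Big)=\frac A{n_c}\Big(1-\frac{h_c}\beta\Big)\le\frac A{n_{c+1}}.$$
Hence $u_{c+1}\le(1-\mu h_c)u_c$.

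If $\mu h_c>1$, then $E\ge2$, so $b=G^2$, and also $n_{c+1}<(\beta\mu+1)E$. Then (9) gives $A/n_{c+1}\ge mG^2/\mu^2\ge D_{c+1}$, that is, $u_{c+1}\le0$.

In all cases, $(u_{c+1})_+\le(1-\mu h_c)_+(u_c)_+$. As $(1-\mu h_c)_+\le\prod_{t\in I_c}(1-\mu\eta^{(t)})$, we obtain
$$D_c\le\frac{\beta^2Eb}{\gamma+cE}+D_0\prod_{t<cE}(1-\mu\eta^{(t)}).\tag{12}$$

**Part III: Matching the Constants.** Take $b=G^2$ if $E\ge2$, and take $b$ from (11) if $E=1$. Substituting (12) into (4),
$$\mathbb EH(\bar\theta_C)-H^*\le\frac{L\beta^2}{2(\gamma+T)}\Big[\Big(1+\frac\mu L\Big)Eb+\frac{\epsilon\Delta}{\eta^{(T)}}\Big]+\frac{L+\mu}2D_0\prod_{t<T}(1-\mu\eta^{(t)}).\tag{13}$$

The bracket is at most $\xi+\tau$. Indeed, $1+\mu/L\le2$ and $\epsilon\Delta\le\epsilon(3-2\epsilon)\Gamma_{max}\le\frac98\Gamma_{max}$. For $E\ge2$, it remains to note that $2EG^2\le8(E-1)^2G^2$. For $E=1$, the $\sigma_k$ and $\tau$ terms of (11) are covered by those of $\xi+\tau$, and the remaining term satisfies
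$$\frac{2(L+\mu)\Delta}m\le4L\Gamma+\frac{4\epsilon(1-\epsilon)}{2-\epsilon}\,\frac{\Gamma_{max}}{\eta^{(T)}}\le4L\Gamma+\frac78\,\frac{\Gamma_{max}}{\eta^{(T)}}.$$
Here we used $L+\mu\le1/\eta^{(T)}$ and $32\epsilon^2-39\epsilon+14>0$.

Finally, $1-\mu\eta^{(t)}\le1-\frac2{t+\gamma}\le\big(\frac{t+\gamma}{t+\gamma+1}\big)^2$. Telescoping over $1\le t<T$ bounds the last term of (13) by
$$\frac L2\,\frac{\gamma+1}{\gamma+T}\,D_0\,\rho',\qquad\rho'=\Big(1+\frac\mu L\Big)(1-\mu\eta^{(0)})\frac{\gamma+1}{\gamma+T}.$$
If $\eta^{(0)}=1/(L+\mu)$, the first two factors of $\rho'$ cancel, so $\rho'\le1$. In general, $(1-\mu\eta^{(0)})(\gamma+1)\le\gamma$, so $\rho'\le(1+\mu/L)\gamma/(\gamma+T)$. This is at most $1$ when $T\ge\gamma\mu/L$. Thus $\rho'\le\rho$, and (7) follows because $\beta^2=4/(\epsilon^2\mu^2)$. ∎

### A.4 Convergence Rate (Theorem 2)

The product in (12) is at most $\gamma/(\gamma+cE)$. With $b=G^2$, this gives $D_c\le\beta R/(\gamma+cE)$, the first claim of (a). The two schedules agree before round $a=C-J$, and $aE\ge T/3$. So $D_a\le3\beta R/(\gamma+T)$ for both.

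Choose $S_C>0$ and put $S_c=S_{c+1}+h_c$ for $a\le c<C$. Define
$$\Psi_c=\min_z\Big\{H(z)+\frac{\|\bar\theta_c-z\|^2}{2S_c}\Big\}.$$
The minimizer $z_c$ is a Lipschitz function of $\bar\theta_c$, so Lemma 2 applies to it. Comparison with $z=\bar\theta_c$ shows that $H(\bar\theta_c)-H(z_c)\ge\|\bar\theta_c-z_c\|^2/(2S_c)$. Therefore
$$\mathbb E\|\bar\theta_{c+1}-z_c\|^2\le\frac{S_{c+1}}{S_c}\,\mathbb E\|\bar\theta_c-z_c\|^2+mG^2h_c^2.$$
Using $z_c$ as a candidate in $\Psi_{c+1}$ gives $\mathbb E\Psi_{c+1}\le\mathbb E\Psi_c+mG^2h_c^2/(2S_{c+1})$.

At the start, $\mathbb E\Psi_a\le H^*+D_a/(2S_a)$. At the end, with $y=\bar\theta_C$, we have $H(z)\ge f_y(z)\ge H(y)+\langle\nabla f_y(y),z-y\rangle$. Hence $\Psi_C\ge H(y)-\frac12S_C\|\nabla f_y(y)\|^2$. The gradient bound in (9) holds for any schedule, so
$$\mathbb EH(\bar\theta_C)-H^*\le\frac{D_a}{2S_a}+\frac{mG^2}2\Big[S_C+\sum_{c=a}^{C-1}\frac{h_c^2}{S_{c+1}}\Big].\tag{14}$$
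Let $h=\beta E/(\gamma+T)$. Then $mG^2h\le R/T$ and $D_a/(Jh)\le6R/T$.

For (a), we have $h\le h_c\le3h$ when $c\ge a$. Take $S_C=h$. Then $S_{c+1}\ge(C-c)h$ and $S_a\ge Jh$, so the bracket in (14) is at most $(10+9\ln C)h$. The total is at most $(8+5\ln C)R/T$.

For (b), we have $h_{C-j}=jh/J$. Take $S_C=h/J$. Then $S_{C-j+1}=\big(1+\frac{j(j-1)}2\big)h/J$, so every summand in (14) is at most $3h/J$. The bracket is at most $4h$, and $S_a\ge Jh/2$. The total is at most $8R/T$. ∎

## B. Details of Example 2

Device 2 uses exact gradients. Device 1 adds independent noises $Z_t$. For $2\le j\le\sqrt T$, let $Z_{T-j}$ equal $2j$ or $-2j$, each with probability $1/(2j^2)$, and $0$ otherwise. All other $Z_t$ vanish. Assumptions 2 and 3 allow the noise law to depend on $t$, and here $\mathbb EZ_t^2\le4$. The iteration is
$$\bar\theta_{t+1}=(1-\eta^{(t)})\bar\theta_t-\tfrac12\eta^{(t)}\big(\operatorname{sign}\bar\theta_t+w_1(\bar\theta_t)Z_t\big).$$
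Since $w_1\le\frac32$, Minkowski's inequality and induction give $\mathbb E\bar\theta_t^2\le4$. Thus Assumption 3 holds with $G^2=13$.

The event that $Z_{T-j}$ is the only nonzero noise has probability at least $j^{-2}\prod_{i\ge2}(1-i^{-2})=1/(2j^2)$. On this event the iterate stays at $0$ and then jumps to distance $j\eta^{(T-j)}$, which is at most $\frac14$ for large $T$. Each of the remaining $j-1$ steps moves it toward $0$ by at most $\frac34\eta^{(T-j)}$. So $|\bar\theta_T|\ge j\eta^{(T)}/4$.

These events are disjoint, and $H(\theta)-H^*\ge|\theta|/2$. Hence
$$\mathbb EH(\bar\theta_T)-H^*\ge\frac{\eta^{(T)}}{16}\sum_{2\le j\le\sqrt T}\frac1j=\Omega\Big(\frac{\log T}T\Big).\qquad∎$$
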